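# On the Sensitivity of Independent Component Analysis to Misspecified Source Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Separating independent sources by maximum likelihood requires a model for their distributions. Samworth and Yuan (2012) modeled the sources as log-concave, which removes all tuning parameters, and proved that the estimated unmixing matrix is consistent even when this model is false. Its rate of convergence has remained unknown, even when the model is true. *How much accuracy does a wrong source model cost?* We show that an arbitrarily small departure from log-concavity can make the estimator arbitrarily inefficient. Our main result, however, is that the estimator is $\sqrt n$-consistent for all identifiable sources with finite variance, including discrete, singular and multimodal ones. For sources with finite Fisher information, we also find its limit distribution. The estimator is efficient when the sources are log-concave. Otherwise, its covariance is at most what it would be if each source were replaced by its log-concave projection.

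## 1 Introduction

Independent component analysis (ICA) recovers independent signals from an unknown linear mixture of them (Comon, 1994). The source distributions are rarely known, so a likelihood method has to guess or estimate them. A wrong guess can cause separation to fail (Cardoso, 1998), while estimation by kernels or splines requires smoothing parameters and smoothness assumptions.

Samworth and Yuan (2012) proposed maximizing the likelihood over all unmixing matrices and all log-concave source densities. They proved that the resulting matrix is consistent whether or not the sources are log-concave. Consistency leaves room for a large loss of accuracy, though. A univariate log-concave fit has worst-case squared Hellinger error of order $n^{-4/5}$ when the model is correct (Doss and Wellner, 2016). Under a variance bound alone, its squared distance from its limit can be of order $n^{-1/4}$ (Barber and Samworth, 2021). Both are far above the scale $1/n$ on which a likelihood determines a parameter. So we ask: *does the unmixing matrix inherit the slow convergence of the fitted densities?*

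We first show that misspecification has a price: the ratio of the estimator's variance to the information bound is unbounded in every KL neighborhood of the model. We then show that misspecification never costs the parametric rate. Finite variance and identifiability suffice for an error of order $n^{-1/2}$, with no density required. Under finite Fisher information we obtain an explicit Gaussian limit. Finally, we specialize these results to log-concave, non-log-concave, discrete and slightly dependent sources.

## 2 Related Work

Amari and Cardoso (1997) developed the semiparametric theory of ICA. Root-$n$ estimators have been built from kernels (Samarov and Tsybakov, 2004), characteristic functions (Chen and Bickel, 2005) and ranks (Hallin and Mehta, 2015). Chen and Bickel (2006) attain efficiency by estimating the scores with splines, under smoothness and tail conditions. These methods require a choice of bandwidth, weight function, reference density or sieve. We show that an estimator with no such choice is root-$n$ consistent for arbitrary finite-variance sources and efficient for regular log-concave ones.

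Dümbgen, Samworth and Schuhmacher (2011) established the theory of log-concave projection, and Barber and Samworth (2021) quantified its continuity. The closest work to ours is Samworth and Yuan (2012), whose consistency theorem we use. To our knowledge, no rate has been proved for their estimator. Kubal, Campbell and Robeva (2024) give density estimation bounds for a different method, which estimates the unmixing matrix in a separate step. Laha (2019) studies log-concave estimators in the symmetric location model.

Our proofs work with the density-quantile function, which is concave for log-concave densities (Bobkov, 1996). Feng et al. (2024) use this function to design convex regression losses. In these coordinates, the likelihood involves the rank dispersions of Jaeckel (1972). Our use of contiguity follows the classical theory of rank statistics (Hájek and Šidák, 1967).

## 3 Problem Setup

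**Sources.** We observe $n$ independent copies of $X=AS\in\mathbb R^d$, where $A$ is an unknown invertible matrix and $d\ge2$ is fixed.

**Assumption 1.** *The sources $S_1,\dots,S_d$ are independent, have finite nonzero variances, and at most one is Gaussian.*

The last condition is necessary for identifiability. Without loss of generality, each source has mean zero and variance one.

**True vs. assumed source distribution.** Let $\mathcal F$ be the set of upper semicontinuous log-concave densities on $\mathbb R$. For a nondegenerate law $P$ with finite mean, define
$$h(P)=\min_{f\in\mathcal F}\mathbb E_P[-\log f].$$
The unique minimizer is the *log-concave projection* of $P$. Let $f_j$ be the projection of the law of $S_j$, and let $\psi_j=-(\log f_j)'$. Let $J_j$ be the Fisher information of $f_j$ for location, with $J_j=\infty$ if $f_j$ has a jump.

**Unmixing using the assumed model.** Write $h_n(Y)$ for $h$ evaluated at the empirical law of a variable $Y$. The Samworth–Yuan estimator is any matrix
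$$\hat W\in\arg\min_W\ \sum_{j=1}^d h_n(w_j^\top X)-\log|\det W|,\tag{1}$$
where $w_j^\top$ are the rows of $W$. A minimizer exists whenever the data do not lie in a hyperplane.

**Unmixing error.** The criterion is unchanged by permuting or rescaling rows. We therefore permute and rescale the rows of $\hat WA$ into the form $\mathrm{Id}+\hat E$, where $\hat E$ has zero diagonal and the smallest possible Frobenius norm $|\hat E|$. Under Assumption 1, the consistency theorem of Samworth and Yuan (2012) gives $\hat E\to0$ almost surely.

**Goal: effect of the source model on the unmixing error.** We want the rate of $\hat E$, and we want to compare it with the best possible. Define
$$\Gamma(a,b)=\begin{pmatrix}a&1\\1&b\end{pmatrix}.$$
Suppose the source densities were known, with finite Fisher informations $\mathcal I_j$. Then the information matrix for $(E_{jk},E_{kj})$ would be $\Gamma(\mathcal I_j,\mathcal I_k)$, and distinct pairs would be orthogonal. We call the inverse of this matrix the *information bound*.

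## 4 The Bad News: An Inefficiency Result

A nearly correct model need not give a nearly efficient estimator.

**Theorem 1.** *For every $\varepsilon>0$, there is a unit-variance density $p$ with finite Fisher information and $\min_{f\in\mathcal F}D_{\rm KL}(p\|f)<\varepsilon$ for which the following holds. If every source has density $p$, then $\sqrt n\hat E_{12}$ has a Gaussian limit with variance at least $1/2$, while the information bound for this entry is below $\varepsilon$.*

The construction adds a small, rapid oscillation to a Laplace density. The oscillation is very informative about the mixing, but the log-concave projection erases it. All proofs are in Appendix A. In this example the estimator still performs about as well as it does for Laplace sources, and we will see that this reflects a general guarantee.

## 5 The Good News: A Root-$n$ Result

Our main result places no condition on the shape or smoothness of the sources.

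**Theorem 2.** *Under Assumption 1, $|\hat E|=O_p(n^{-1/2})$. If $J_j=\infty$, then row $j$ of $\hat E$ is $o_p(n^{-1/2})$.*

**Intuition.** Leaking independent noise of standard deviation $|\theta|$ into source $j$ spreads it out. Because $f_j$ is log-concave, this raises $h$ by at least about $J_j|\theta|^2/2$, whatever the true law is. The determinant in (1) couples $E_{jk}$ with $E_{kj}$, so the resulting curvature is $\Gamma(J_j,J_k)$. This is positive definite unless both sources are Gaussian. The difficulty is to prove the same growth in the sample, with the sharp constant and at scale $1/n$. We do so by comparing the fits before and after the leak on the same sample, so that their slow common error cancels.

For a limit distribution, we add the condition under which the information bound is defined.

**Assumption 2.** *Each source has an absolutely continuous density $p_j$ with finite Fisher information.*

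**Theorem 3.** *Under Assumptions 1 and 2, let $\kappa_j=-\int\psi_jp_j'$. Then $1\le J_j\le\kappa_j<\infty$, and for $j<k$,*
$$\sqrt n\begin{pmatrix}\hat E_{jk}\\ \hat E_{kj}\end{pmatrix}=-\Gamma(\kappa_j,\kappa_k)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\begin{pmatrix}\psi_j(S_{ij})S_{ik}\\ \psi_k(S_{ik})S_{ij}\end{pmatrix}+o_p(1).$$
*These pairs converge jointly to independent centered Gaussians with covariances*
$$V_{jk}=\Gamma(\kappa_j,\kappa_k)^{-1}\,\Gamma(J_j,J_k)\,\Gamma(\kappa_j,\kappa_k)^{-1}.$$

### 5.1 Instantiating the results for specific sources

Assumption 1 is in force throughout this subsection.

**Log-concave sources.** When the model is correct, not knowing the densities costs nothing to first order.

**Corollary 4.** *If Assumption 2 holds and every $p_j$ is log-concave, then $V_{jk}$ equals the information bound.*

**Other regular sources.** Among regular sources with given projections, the projections themselves are the hardest. This parallels the phenomenon of Chernoff and Savage (1958) for rank tests.

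**Corollary 5.** *Under Assumption 2, $V_{jk}\preceq\Gamma(J_j,J_k)^{-1}\preceq V^*_{jk}$, where $V^*_{jk}$ is the limiting covariance when the sources are drawn from $f_1,\dots,f_d$.*

**Discrete sources.** Finite-alphabet signals and counts violate the model completely, yet they are separated faster than the parametric rate.

**Corollary 6.** *If $S_j$ has an atom at the smallest or largest point of its support, then row $j$ of $\hat E$ is $o_p(n^{-1/2})$.*

**Dependent sources.** Independence may also be misspecified. Locally, the squared bias is at most linear in the KL error of the model.

**Corollary 7.** *Let $P$ be a source law satisfying Assumptions 1 and 2. Suppose the $n$ samples come instead from $dP^{(n)}=(1+g/\sqrt n)\,dP$, where $g$ is bounded and has mean zero. Then $\sqrt n\hat E$ has a Gaussian limit with the same covariance as in Theorem 3, and its mean $\mu$ satisfies*
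$$|\mu|^2\le\frac2c\lim_n nD_{\rm KL}(P^{(n)}\|P),\qquad c=\min_{j<k}\lambda_{\min}(\Gamma(J_j,J_k)).$$

## 6 Discussion

**Summary.** Log-concave maximum likelihood separates all identifiable finite-variance sources at the parametric rate or faster. For regular sources, it is efficient when its model is right. When the model is wrong, it may discard information, but it does at least as well as it would on the projected sources.

**Limitations and future work.** Consistency needs only a finite mean, and we do not determine the rate when a variance is infinite. Our results are asymptotic for a fixed source law and dimension. They concern the global minimizer of (1), and do not address its computation or the prewhitened variant of the estimator.

## Appendix A: Proofs

### A.1 The likelihood in quantile coordinates

Let $P$ be nondegenerate, with finite mean and distribution function $G$. A *knot* of $f\in\mathcal F$ is a point of $\{f>0\}$ with no neighborhood on which $\log f$ is affine. We use three facts from Dümbgen et al. (2011, Theorems 2.2, 2.7 and 2.15).

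- **(F1)** The support of the projection is the closed convex hull of the support of $P$.
- **(F2)** A density $f\in\mathcal F$ with distribution function $F$ is the projection of $P$ if and only if $\int_{-\infty}^t(G-F)$ is nonnegative, tends to zero as $t\to\infty$, and vanishes at every knot.
- **(F3)** The projection of the empirical law converges almost surely to that of $P$, in $L^1$ and locally uniformly inside the support.

Let $f$ be the projection. Its density-quantile function $I_f=f\circ F^{-1}$ is positive and concave on $(0,1)$. Differentiating the expected log-likelihood of $f^s/\int f^s$ at $s=1$ gives
$$h(P)=-\int f\log f=-\int_0^1\log I_f.$$
Define the Lorenz curve $L_P(v)=v\int_0^1G^{-1}-\int_0^vG^{-1}$. Since $\int_0^vG^{-1}=\max_t\{vt-\int_{-\infty}^tG\}$, (F2) implies
$$L_P\ge L_f,\quad\text{with equality at $v$ whenever $F^{-1}(v)$ is a knot.}\tag{2}$$

Let $K(u,v)=\min(u,v)-uv$ and $T_v(u)=K(u,v)/(v(1-v))$, with $T_0(u)=1-u$ and $T_1(u)=u$. Every nonnegative concave $I$ on $(0,1)$ has a unique representation $I=\int_{[0,1]}T_v\,dm_I(v)$. The measure $m_I$ equals $-v(1-v)I''$ on $(0,1)$ and has atoms $I(0+)$ and $I(1-)$ at the endpoints. Its mass is at most $2I(1/2)$, so pointwise convergence of $I$ implies weak convergence of $m_I$. Define
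$$\langle g,I\rangle=\int_{[0,1]}\frac{g(v)}{v(1-v)}\,dm_I(v),$$
taking limits of the ratio at the endpoints. Write $\bar v=\min(v,1-v)$. We need four properties.

- For $g\in C_c^2(0,1)$, we have $\langle g,I\rangle=-\int g''I$.
- Since $L_f(v)=\int K(u,v)\,du/I_f(u)$, we have $\langle L_f,I\rangle=\int I/I_f$.
- The Fisher information of $f$ is $\langle I_f,I_f\rangle$. If $I_f$ vanishes at both ends, this follows by integrating $\int(I_f')^2$ by parts. Otherwise, both quantities are infinite.
- By concavity, $|I(u)-I(v)|\le I(v)|u-v|/\bar v$.

**One row of the problem.** Let $Y$ be one source and $Z\in\mathbb R^{d-1}$ the others. Thus $Z$ is independent of $Y$, with mean zero and identity covariance. Put $Y_\theta=Y+\theta^\top Z$.

Sort the sample by $Y$, breaking ties by index. Regard it as a pair of step functions $Y(u),Z(u)$ on $(0,1)$, with steps of length $1/n$. The $n$ values of $Z(\cdot)$ are i.i.d. and independent of $Y(\cdot)$. Let $\bar Y,\bar Z$ be the sample means. We use the following notation.

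- $L_\theta$ is the empirical Lorenz curve of $Y_\theta$.
- $I_\theta$ is the density-quantile function of the log-concave fit to $Y_\theta$.
- $L^\circ$ is the Lorenz curve of the fit to $Y$, so $L^\circ\le L_0$ and $(L^\circ)''=-1/I_0$.
- $I_*$ is the density-quantile function of the population projection of $Y$, and $J=\langle I_*,I_*\rangle$.

By (F3), $I_0\to I_*$ pointwise almost surely. We only consider $|\theta|\le r_n$ with $r_n\to0$. Almost surely, all these samples are eventually nonconstant, so the fits exist.

By (2) and (F1), $\langle L_\theta,I_\theta\rangle=1$. Setting $x=I_\theta/I_0$ and $\varphi(x)=x-1-\log x\ge0$, we obtain the exact identity
$$h_n(Y_\theta)-h_n(Y)=\langle L_\theta-L^\circ,I_\theta\rangle+\int_0^1\varphi(x).\tag{3}$$
We also have
$$L_\theta(v)=v\int_0^1Y_\theta-\min_{|B|=v}\int_BY_\theta,\tag{4}$$
where $B$ ranges over subsets of $(0,1)$ of measure $v$. Choosing $B=(0,v)$ gives
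$$L_\theta-L^\circ=\theta^\top b+R,\qquad R\ge0,\qquad b(v)=v\bar Z-\int_0^vZ.\tag{5}$$

### A.2 A quadratic lower bound

**Proposition 8.** *Fix $\eta,a,\alpha\in(0,1/2)$. There is a constant $C$ with the following property. For every $J'\in(0,J)$, every sequence $r_n\to0$, and all large $n$, with probability at least $1-\alpha$,*
$$h_n(Y_\theta)-h_n(Y)\ge(\tfrac12-\eta)J'|\theta|^2-\frac{C|\theta|}{\sqrt n}\qquad\text{whenever }\frac a{\sqrt n}\le|\theta|\le r_n.$$

*Proof.* Write $k=k(v)=n\bar v$. Constants hidden in $\lesssim$ depend only on $d$.

**Step 1: a good event.** Choose $c_0>0$ such that $\mathbb E(\omega^\top Z)_-\ge4c_0$ for all unit vectors $\omega$. Fix $\varepsilon\le1/2$, small in terms of $\eta$. There are finitely many disjoint cubes $B_c$, with probabilities $\pi_c>0$, and a finite set of vectors $g=(g_c)$, with these properties:

- Each $g$ satisfies $\sum\pi_cg_c=0$ and $\sum\pi_cg_c^2\le1$.
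- For each unit $\omega$, some $g$ satisfies $\sum\pi_cg_c\,\omega^\top z_c\ge1-\varepsilon$ for all choices $z_c\in B_c$.
- For each unit $\omega$, some cube lies in $\{z:\omega^\top z\le-2c_0\}$.

To construct them, divide a large cube into small ones and discard those of probability zero. For each $\omega'$ in a fine net of the sphere, take $g_c=\mathbb E[\omega'^\top Z\mid Z\in B_c]$ and center these values.

Let $\tau=(1+\varepsilon)/(1-\varepsilon)$, and let $\varepsilon'$ be $\varepsilon$ times the smallest nonzero $|g_c|$. Choose $\delta\in(0,c_0]$ with $\tau\delta\max|g_c|\le\varepsilon$. Consider three events.

- **(G1)** $|\bar Z|\le c_0$, and $|b(v)|\le M\bar v$ for all $v$.
- **(G2)** $|b(v)|\le k^{0.55}/n$ whenever $k\ge k_0$.
- **(G3)** Whenever $k\ge k_0$, every interval with endpoint $v$ and length $\ell\le\bar v/2$ meets each set $\{u:Z(u)\in B_c\}$ in measure at least $\pi_c[(1-\varepsilon)\ell-\varepsilon'k^{0.4}/n]$.

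By the strong law, we can fix $M$ so that (G1) eventually has probability at least $1-\alpha/5$. Kolmogorov's inequality on dyadic ranges of $k$ shows that (G2) fails with probability $O(k_0^{-0.1})+o(1)$. A binomial variable with mean $\mu$ is below $(1-\varepsilon)\mu-y$ with probability at most $e^{-\varepsilon y}$. Hence (G3) fails with probability $O(\sum_{k\ge k_0}k^2e^{-c'k^{0.4}})$ for some $c'>0$.

We take $k_0$ to be a large constant, chosen after all the preceding constants, and work on these events.

**Step 2: swapping nearby observations.** Suppose $k\ge k_0$ and $k^{0.4}/n\le\lambda\le\delta\bar v$. Choose $g$ for the direction of $\theta$, and modify the set $(0,v)$ as follows. If $g_c>0$, remove measure $\pi_c\lambda g_c$ of $\{Z\in B_c\}$ to the left of $v$. If $g_c<0$, add measure $\pi_c\lambda|g_c|$ of it to the right of $v$. In both cases, use the points nearest to $v$.

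The new set has measure $v$. The integral of $\theta^\top Z$ over it is smaller by at least $(1-\varepsilon)\lambda|\theta|$. The integral of $Y$ is larger by the integral of $|Y-Y(v)|$ over the moved points.

By (G3), the nearest measure $y$ of moved points in cell $c$ lies within distance $(y/\pi_c+\varepsilon\lambda|g_c|)/(1-\varepsilon)$ of $v$. Since $Y(\cdot)$ is monotone, this cell contributes at most $\pi_c\Psi_v(-\tau\lambda g_c)$, where
$$\Psi_v(s)=\int_v^{v+s}(Y(u)-Y(v))\,du\ge0.$$
Therefore (4) gives
$$L_\theta(v)-L_0(v)-\theta^\top b(v)\ge(1-\varepsilon)\lambda|\theta|-\sum_c\pi_c\Psi_v(-\tau\lambda g_c).\tag{6}$$

Put $s_c=-\tau\lambda g_c$, so that $\sum\pi_cs_c=0$ and $|s_c|\le\varepsilon\bar v$. Using $L_0\ge L^\circ$, $\sum\pi_c\le1$ and a Taylor expansion of $L^\circ$,
$$\sum_c\pi_c\Psi_v(s_c)=\sum_c\pi_c[L_0(v)-L_0(v+s_c)]\le L_0(v)-L^\circ(v)+\frac{\tau^2\lambda^2}{2(1-\varepsilon)I_0(v)}.$$
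Now set
$$\lambda(v)=\min\{|\theta|I_0(v),\delta\bar v\},\qquad\rho=(\tfrac12-\eta)|\theta|\lambda,\qquad D=L_\theta-L^\circ-\rho.$$
For small $\varepsilon$, these bounds give $R\ge\frac{1-\eta}2|\theta|\lambda$ when $\lambda\ge k^{0.4}/n$. Otherwise we use $R\ge0$. In both cases,
$$D(v)\ge\theta^\top b(v)+\frac\eta2|\theta|\lambda(v)-|\theta|\frac{k^{0.4}}n\qquad(k\ge k_0).\tag{7}$$
The term $\rho$ will supply the quadratic growth. Steps 3 to 5 show that the rest of (3) is not too negative.

**Step 3: the extreme observations.** Let $0<v\le2k_0/n$. By (G3), there is $C_1\ge2$, independent of $k_0$, such that $(0,v_1)$ contains measure $2k_0/n$ of every cell, where $v_1=C_1k_0/n$.

In (4), choose $B\subset(0,v_1)$ within a cell on which $\theta^\top Z\le-2c_0|\theta|$. Alternatively, choose $B=(0,v)$. By (G1), these choices give
$$\frac{L_\theta(v)}v\ge\bar Y-Y(v_1)+c_0|\theta|,\qquad\frac{L_\theta(v)}v\ge\frac{L_0(v)}v-M|\theta|.$$
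Let $\beta=c_0/(2(c_0+M))$ and $w=v_1/\beta$. By monotonicity of $Y(\cdot)$,
$$\frac{L_0(w)}w\le(1-\beta)(\bar Y-Y(v_1))+\beta\frac{L_0(v)}v.$$
Averaging the two lower bounds with weights $1-\beta$ and $\beta$ yields $L_\theta(v)/v\ge L^\circ(w)/w+c_0|\theta|/2$. Since $\rho(v)/v\le c_0|\theta|/2$,
$$\frac{D(v)}{v(1-v)}\ge-\int_0^w\frac{\min(u/v,1)-u/w}{(1-v)I_0(u)}\,du\ge-\int_0^w\Big(1-\frac u{2w}\Big)\frac{T_v(u)}{I_0(u)}\,du.$$
The last step uses $(1-v)T_v(u)=\min(u/v,1)-u$ and $w\le1/2$, which holds for large $n$.

This bound extends to $v=0$ by continuity, and the right end is symmetric. Hence, for any continuous $0\le\chi\le1$ supported on $\{k\le2k_0\}$,
$$\langle\chi D,I_\theta\rangle\ge-\int_{\bar u\le w}\Big(1-\frac{\bar u}{2w}\Big)x(u)\,du.\tag{8}$$

**Step 4: the remaining observations.** Here we replace $I_\theta$ by $I_0$, which is independent of $Z$. Take a smooth partition of unity $(\chi_r)$ with bounded overlap, supported on $\{k\ge k_0\}$, whose sum is at most one and equals one on $\{k\ge2k_0\}$. Choose it so that $\chi_r$ is supported on an interval $O_r$ of length $\asymp k_r^{0.9}/n$, where $u_r$ is its center and $k_r=k(u_r)$, and so that $|\chi_r''|\lesssim n^2k_r^{-1.8}$.

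Put $I_r=I_0(u_r)$ and $w_r=\langle\chi_r,I_0\rangle$. For large $k_0$, every nonnegative concave function on $(0,1)$ stays within a factor two of its value at $u_r$ on $O_r$. The representation of $I_0$ then gives $\sum_sK(u_r,u_s)w_s\lesssim I_r$. Applying this on each half of $(0,1)$ gives
$$\sum_{r:\,k\le k_r<2k}\frac{w_r}{I_r}\lesssim\frac nk.\tag{9}$$
Also, $\langle\chi_r,I_\theta\rangle-w_r=-\int\chi_r''I_0(x-1)$. So any numbers with $|\gamma_r|\lesssim k_r^{1.2}/(n^2I_r)$ satisfy
$$\sum_r|\gamma_r|\,|\langle\chi_r,I_\theta\rangle-w_r|\le\int q\,|x-1|,\qquad q(u)=C_2k(u)^{-0.6}\mathbf 1\{k(u)\ge k_0\},\tag{10}$$
where $C_2$ does not depend on $k_0$.

Let $e_r=\sup_{O_r}|b-b(u_r)|+2k_r^{0.4}/n$. Doob's inequality gives $\mathbb Ee_r^2\lesssim k_r^{0.9}/n^2$. By independence and (9),
$$\mathbb E\sum_r\frac{e_r^2w_r}{I_r}\lesssim\frac{k_0^{-0.1}}n.\tag{11}$$

Let $t_m=2^ma/\sqrt n$, and choose $m\ge0$ with $t_m\le|\theta|<2t_m$. Define $\mathcal A_m=\{r:nt_mI_r\le k_r^{0.6}\}$, a set that depends only on $Y(\cdot)$. For $r\notin\mathcal A_m$, (7) and (G2) give $D\ge0$ on $O_r$, provided $k_0$ is large. For $r\in\mathcal A_m$, we have $\lambda=|\theta|I_0$ on $O_r$, and there
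$$D\ge\gamma_r:=\theta^\top b(u_r)+\frac\eta4|\theta|^2I_r-|\theta|e_r.$$
These $\gamma_r$ satisfy the hypothesis of (10), by (G2) and $|\theta|\le2k_r^{0.6}/(nI_r)$.

Set $N_m=\sum_{\mathcal A_m}w_rb(u_r)$ and $\mathcal J_m=\sum_{\mathcal A_m}w_rI_r$. Then
$$\mathbb E\big[|N_m|^2\mid Y(\cdot)\big]\lesssim\frac1n\sum_{r,s\in\mathcal A_m}K(u_r,u_s)w_rw_s\lesssim\frac{\mathcal J_m}n.$$
Thus $\sum_m2^{-m}n|N_m|^2/\mathcal J_m$ has bounded expectation, with the convention $0/0=0$. Completing two squares gives
$$\sum_{\mathcal A_m}\gamma_rw_r\ge-\frac2\eta\Big(\frac{|N_m|^2}{\mathcal J_m}+\sum_r\frac{e_r^2w_r}{I_r}\Big).$$
By (11) and Markov's inequality, outside an event of probability $\alpha/5$ this is at least $-C2^m/n$ for all $m$ simultaneously. Together with (10), and after enlarging $C$, we obtain
$$\sum_r\langle\chi_rD,I_\theta\rangle\ge-\frac{C|\theta|}{\sqrt n}-\int q|x-1|.\tag{12}$$

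**Step 5: absorbing the errors.** Insert (12) and (8), with $\chi=1-\sum\chi_r$, into (3). Since $nw/k_0$ does not depend on $k_0$, taking $k_0$ large ensures $q\le\min\{1/8,\bar u/(4w)\}$.

For $\bar u\le w$, the inequality $sx-1-\log x\ge\log s$ gives
$$\varphi(x)-\Big(1-\frac{\bar u}{2w}\Big)x-q|x-1|\ge\log\frac{\bar u}{4w}-1.$$
The right side integrates to $-O(w)=-O(1/n)$. Elsewhere, we use
$$q|x-1|\le\tfrac14\varphi(x)+4q^2,\qquad\int q^2\lesssim k_0^{-0.2}/n.\tag{13}$$
The first bound follows from $\varphi(x)\ge y|x-1|-y^2$ for $0\le y\le1/2$. As $1/n\le|\theta|/(a\sqrt n)$, we conclude that
$$h_n(Y_\theta)-h_n(Y)\ge\langle\rho,I_\theta\rangle+\frac12\int_w^{1-w}\varphi(x)-\frac{C|\theta|}{\sqrt n},$$
where $C$ does not depend on $J'$.

**Step 6: identifying the curvature.** If $\int_w^{1-w}\varphi(x)\ge J'|\theta|^2$, the claim follows. Along any sequence of the remaining $\theta$, this integral tends to zero. Then $I_\theta\to I_*$ in measure, and hence pointwise by concavity, so $m_{I_\theta}\to m_{I_*}$ weakly. Moreover,
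$$\langle\rho,I_\theta\rangle\ge(\tfrac12-\eta)|\theta|^2\int\min\Big\{\frac{I_0(v)}{v(1-v)},\frac\delta{r_n}\Big\}\,dm_{I_\theta}(v).$$
Whenever $v_n\to v$, the lower limit of the integrand at $v_n$ is at least $I_*(v)/(v(1-v))$. This holds at the endpoints too, because $I_0(v)/v$ is nonincreasing and $I_0(v)/(1-v)$ is nondecreasing.

Skorokhod's representation and Fatou's lemma show that the integral has lower limit at least $J$. So, almost surely, it eventually exceeds $J'$ for all remaining $\theta$. ∎

### A.3 Proof of Theorem 2

By (F2), $f_j$ has mean zero and variance $\sigma_j^2\le1$, with equality only if $S_j$ has density $f_j$. The Cramér–Rao inequality gives $J_j\sigma_j^2\ge1$, with equality only for Gaussian $f_j$. Hence $J_j\ge1$, strictly unless $S_j$ is Gaussian.

We can therefore choose $\eta$ and $J_j'<J_j$ such that $J_j''=(1-2\eta)J_j'$ satisfies $J_j''J_k''>1$ for all $j\ne k$. By consistency, we can choose $r_n\to0$ with $\Pr(|\hat E|\le r_n)\to1$.

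For a matrix $E$ with zero diagonal,
$$\log\det(\mathrm{Id}+E)=-\sum_{j<k}E_{jk}E_{kj}+O(|E|^3).\tag{14}$$
Let $E'$ be $\hat E$ with every row of norm at least $n^{-1/2}$ replaced by zero. Then $\log\det(\mathrm{Id}+E')=O(1/n)$. Compare $\hat E$ with $E'$ in (1), and apply Proposition 8 to the replaced rows. The other rows have squared norm at most $1/n$, so with probability as close to one as desired,
$$\sum_{j<k}\Big(\frac{J_j''}2\hat E_{jk}^2+\frac{J_k''}2\hat E_{kj}^2+\hat E_{jk}\hat E_{kj}\Big)\le C\Big(\frac{|\hat E|}{\sqrt n}+\frac1n+|\hat E|^3\Big).$$
The form on the left is positive definite and $\hat E\to0$. Thus $|\hat E|=O_p(n^{-1/2})$.

Now suppose $J_j=\infty$, and let $\hat\theta$ be row $j$ of $\hat E$. Replacing only this row by zero shows, by (14), that $h_n(Y_{\hat\theta})-h_n(Y)\le O_p(1/n)$. On the event $|\hat\theta|\ge a/\sqrt n$, Proposition 8 with $\eta=1/4$ gives $J'a^2/4\le O_p(1)$, outside probability $\alpha$. The right side does not depend on $J'$, which is arbitrary. Hence $\Pr(|\hat\theta|\ge a/\sqrt n)\to0$ for every $a>0$. ∎

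### A.4 Proof of Theorem 3

Let $Y$ have law $P$, density $p$, distribution function $G$ and projection $f$. Drop the subscripts from $\psi$ and $\kappa$.

The function $I_p=p\circ G^{-1}$ is absolutely continuous, vanishes at both endpoints, and has derivative $(p'/p)\circ G^{-1}\in L^2$. Let $H(t)$ be the integral over $(0,t)$ of the decreasing rearrangement of $|I_p'|$. Then $H$ is nondecreasing and concave, $I_p(v)\le H(\bar v)$, and $H(t)=o(\sqrt t)$. By Hardy's inequality, $H(t)/t\in L^2(0,1)$. Write $Y(u)=G^{-1}(U(u))$, where $U$ is a uniform empirical quantile function.

**Step 1: an envelope.** We claim that
$$I_0(v)\le O_p(1)\,H(\bar v+1/n)\quad\text{uniformly in }v.\tag{15}$$
The right side is concave, and $I_0$ is affine between the quantiles of consecutive knots. It suffices to check these quantiles and the endpoints. By symmetry, take $v\le1/2$.

At such a $v$, the curves $L_0$ and $L^\circ$ have the same value and right derivative. In the interior this follows from (2) and concavity of $L_0$, and at zero it follows from (F1). Set $s=v/4+4/n$. Since $L_0\ge L^\circ$ and $I_0\ge I_0(v)/4$ on $[v,v+s]$,
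$$\frac s2\,[Y(v+s/2)-Y(v+)]\le\int_v^{v+s}(Y(u)-Y(v+))\,du\le\frac{2s^2}{I_0(v)}.$$
Represent $U$ by normalized sums of exponential variables. The strong law shows that both $s/(U(v+s/2)-U(v+))$ and $U(v+s/2)/s$ are $O_p(1)$, uniformly in $v\le1/2$. Also, $G^{-1}(u')-G^{-1}(u)\ge(u'-u)/H(u')$ for $u<u'$. Combining these bounds with concavity of $H$ proves (15).

**Step 2: population identities.** Letting $n\to\infty$ in (15) gives $I_*(v)\le CH(\bar v)$. Thus $I_*$ vanishes at both ends and $J=\int(I_*')^2<\infty$.

By (F2), interior knots minimize $\int_{-\infty}^t(G-F)$, so $G=F$ and $p\ge f$ there. Between knots, $\psi$ is constant. It follows that $\psi(Y)=-I_*'(G(Y))$ almost surely, and that $I_p\ge I_*$ on the support of $m_{I_*}$.

If $g$ vanishes at both ends and $g'\in L^2$, integration by parts gives $\int g'I_*'=\langle g,I_*\rangle$. Applying this to $L_P$ and $I_p$, and using (2), we get
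$$\mathbb E\psi(Y)=0,\quad\mathbb E\psi(Y)^2=J,\quad\mathbb E[Y\psi(Y)]=\langle L_P,I_*\rangle=1,\quad\kappa=\langle I_p,I_*\rangle\in[J,\infty).\tag{16}$$

**Step 3: the linear term.** Put $\theta=t/\sqrt n$ with $|t|\le T$. We claim that, uniformly in $t$,
$$|\theta|\,|\langle b,I_\theta\rangle-\langle b,I_0\rangle|\le\frac12\int\varphi(x)+o_p(1/n).\tag{17}$$
Use the events and the partition from Section A.2. For large $k_0$, (15) gives $n|\theta|I_r\le k_r^{0.6}$ for all $r$, with probability close to one. The contribution of $\chi_r$ to the left side of (17) is at most
$$|\theta|(|b(u_r)|+e_r)\,|\langle\chi_r,I_\theta\rangle-w_r|+2|\theta|e_rw_r.$$
By (10) and (13), the first terms sum to at most $\frac14\int\varphi(x)+O(k_0^{-0.2}/n)$. By (9), (15) and $H(t)/t\in L^2$, we have $\sum w_rI_r=O_p(1)$. Cauchy–Schwarz and (11) then bound the sum of the second terms by $O_p(k_0^{-0.05}/n)$, uniformly in $k_0$.

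For the left end, $m_I([0,2k_0/n])\le2I(u)$ for every $u\in[2k_0/n,4k_0/n]$. On this interval, $I_0=o_p(n^{-1/2})$ by (15), and $I_\theta=xI_0\le2(1+\varphi(x))I_0$. Averaging over $u$ and using (G1), the left end contributes $o_p(1)(1/n+\int\varphi(x))$. The right end is symmetric. Letting $n\to\infty$ and then $k_0\to\infty$ proves (17).

Next, $\langle b,I_0\rangle=-\int\tilde I'(u)Z(u)\,du$, where $\tilde I$ interpolates $I_0$ linearly at the points $i/n$, with its endpoint values set to zero. By concavity, $\tilde I'\to I_*'$ almost everywhere. By (15), $|\tilde I'(u)|\le O_p(1)H(\bar u)/\bar u$. Hence $\tilde I'\to I_*'$ in $L^2$, in probability.

The function $\psi(Y(\cdot))$ is the empirical quantile function of the square-integrable variable $\psi(Y)$, so it converges to $-I_*'$ in $L^2$. Computing the variance conditionally on $Y(\cdot)$ gives
$$\sqrt n\langle b,I_0\rangle=\zeta_n+o_p(1),\qquad\zeta_n=\frac1{\sqrt n}\sum_i\psi(Y_i)Z_i.\tag{18}$$

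**Step 4: the quadratic term.** Fix $a,\eta>0$. On the compact set $\{I_p\ge a\}$, uniformly for $|s|=O(n^{-1/2})$,
$$\Psi_v(s)=\frac{s^2}{2I_p(v)}+o_p(1/n).$$
Indeed, $G^{-1}$ has continuous derivative $1/I_p$ near this set. Moreover, $U(v+s)-U(v)=s+o_p(n^{-1/2})$ by asymptotic equicontinuity of the uniform quantile process.

Apply (6) with $\lambda=|\theta|I_p(v)$. With probability tending to one, $nR(v)\ge(\frac12-\eta)|t|^2I_p(v)$ on this set for all $a\le|t|\le T$. Elsewhere, $R\ge0$.

If $n\int\varphi(x)\le\kappa T^2$, then $m_{I_\theta}\to m_{I_*}$ as in Step 6 of Section A.2. Letting $a,\eta\to0$ and using (16) gives $n\langle R,I_\theta\rangle\ge\kappa|t|^2/2-o_p(1)$. Otherwise, the unused half of $n\int\varphi(x)$ already exceeds $\kappa|t|^2/2$. By (3), (5), (17) and (18),
$$n[h_n(Y_{t/\sqrt n})-h_n(Y)]\ge t^\top\zeta_n+\frac\kappa2|t|^2-o_p(1)\quad\text{uniformly for }|t|\le T.\tag{19}$$

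**Step 5: the reverse inequality.** Fix $t$ and put $Y'=Y_{t/\sqrt n}$. Consider the alternative law under which $Y'$ has density $p$ and is independent of $Z$. Finite Fisher information and $\mathbb E|Z|^2<\infty$ make this shift family differentiable in quadratic mean. The two laws of the sample are therefore mutually contiguous (van der Vaart, 1998, Theorem 7.2 and Example 6.5).

Apply (19) under the alternative, to $Y'$ and $-t$. By contiguity, under the original law as well,
$$n[h_n(Y)-h_n(Y')]\ge-t^\top\zeta_n'+\frac\kappa2|t|^2-o_p(1),\qquad\zeta_n'=\frac1{\sqrt n}\sum_i\psi(Y_i')Z_i.$$
Here $\psi$ is set to zero outside the support of $f$.

We claim that $\zeta_n'=\zeta_n+\kappa t+o_p(1)$. For smooth compactly supported $\tilde\psi$ in place of $\psi$, Taylor expansion gives this statement with $-\int\tilde\psi p'$ in place of $\kappa$. Now let $\tilde\psi\to\psi$ in $L^2(p)$, so that this constant tends to $\kappa$. The remainder in $\zeta_n$ has mean zero and small variance. The same holds for the remainder in $\zeta_n'$ under the alternative, so by contiguity it is small in probability under the original law. This proves the claim, and shows that (19) holds with equality for each fixed $t$.

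**Step 6: the minimizer.** Let $\Phi_n(\Theta)$ be $n$ times the change in (1) from $E=0$ to $E=\Theta/\sqrt n$. Let $\zeta_{jk}=n^{-1/2}\sum_i\psi_j(S_{ij})S_{ik}$, and define
$$Q_n(\Theta)=\sum_{j\ne k}\Big(\zeta_{jk}\Theta_{jk}+\frac{\kappa_j}2\Theta_{jk}^2\Big)+\sum_{j<k}\Theta_{jk}\Theta_{kj}.$$
By (14) and Steps 4 and 5, $\Phi_n\ge Q_n-o_p(1)$ uniformly on compact sets, and $\Phi_n=Q_n+o_p(1)$ pointwise. The quadratic $Q_n$ is strongly convex because $\kappa_j\kappa_k\ge J_jJ_k>1$. Its minimizer is bounded in probability, as is $\sqrt n\hat E$ by Theorem 2.

Comparing $\sqrt n\hat E$ with a fine finite net of a large ball gives $Q_n(\sqrt n\hat E)\le\min Q_n+o_p(1)$. Strong convexity yields the stated expansion. Finally, by (16) and independence, the pairs $(\zeta_{jk},\zeta_{kj})$ are mutually uncorrelated with covariances $\Gamma(J_j,J_k)$. The central limit theorem completes the proof. ∎

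### A.5 Proof of Theorem 1

Let $f(y)=e^{-|y|}/2$, and let $\chi\ge0$ be a nonzero smooth function supported in $(1,2)$. For small $s>0$ and $\omega\ge1$, define
$$p=f+g'',\qquad g(y)=s\,\omega^{-2}\chi(y)(1+\sin\omega y).$$
Uniformly in $\omega$, we have $|g''|=O(s)$. Thus $p$ is a density and $D_{\rm KL}(p\|f)=O(s^2)$. Fix $s$ so that this is below $\varepsilon$.

The function $\int_{-\infty}^t(G-F)=g(t)$ is nonnegative and vanishes at zero, the only knot of $f$. By (F2), the projection of $p$ is $f$. Its Fisher information is $1$, and $-\int\operatorname{sign}(y)p'(y)\,dy=2p(0)=1$.

As $\omega\to\infty$, the variance $\sigma^2$ of $p$ tends to $2$, while its Fisher information diverges because $\int(g''')^2\to\infty$. After rescaling to unit variance, $\kappa=J=\sigma^2$. Theorem 3 gives the limiting variance $\sigma^2/(\sigma^4-1)\to2/3$. The information bound is $\mathcal I/(\mathcal I^2-1)\to0$. ∎

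### A.6 Proofs of the corollaries

**Corollary 4.** Here $f_j=p_j$, so $\kappa_j=J_j=\mathcal I_j$. ∎

**Corollary 5.** Since $\Gamma(\kappa_j,\kappa_k)\succeq\Gamma(J_j,J_k)\succ0$, we have
$$V_{jk}\preceq\Gamma(\kappa_j,\kappa_k)^{-1}\preceq\Gamma(J_j,J_k)^{-1}.$$
If $f_j$ is Gaussian, every point is a knot, so (F2) forces $p_j=f_j$. Hence the projected sources also satisfy Assumptions 1 and 2. Corollary 4 and rescaling give $V_{jk}^*=\Gamma(J_j\sigma_k^2,J_k\sigma_j^2)^{-1}$, where $\sigma_j^2\le1$ is the variance of $f_j$. The second inequality follows. ∎

**Corollary 6.** Suppose the atom is at the smallest point $y_0$. Then $\int_{-\infty}^t(G-F)>0$ just to the right of $y_0$. By (F2), $\log f_j$ is affine there, so $f_j$ jumps at $y_0$. Thus $J_j=\infty$ and Theorem 2 applies. The other endpoint is symmetric. ∎

**Corollary 7.** Let $\xi$ be the influence function in Theorem 3. Le Cam's third lemma gives the Gaussian limit, with $\mu=\mathbb E_P[\xi g]$. By Corollary 5, $\operatorname{Cov}(\xi)\preceq c^{-1}\mathrm{Id}$, so $|\mu|^2\le\mathbb E_Pg^2/c$. Finally, $nD_{\rm KL}(P^{(n)}\|P)\to\mathbb E_Pg^2/2$. ∎
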